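# Sparse Recombination with a Logarithmic Population Solves LeadingOnes in $n^{3/2+o(1)}$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recombination is the characteristic operator of genetic algorithms, but it has been hard to show that its ordinary forms save more than a constant factor on the LeadingOnes problem. In this paper, we study the $(\mu{:}\mu)$-EA, a population version of the (2:2)-EA of Yu, Qian and Zhou. Depending on a fair coin, two random parents are either mutated or exchange each bit with probability $c$. Each offspring then replaces its own parent unless it is worse. We prove that for $\mu=\lceil\log_2 n\rceil$ and $c=n^{-1/2}$ the expected runtime is $O(n^{3/2}\log n\log\log n)$. Every unbiased mutation-only algorithm needs $\Omega(n^2)$ evaluations, and the best earlier bound we know for a general-purpose genetic algorithm is $O(n^{5/3}\log^{2/3}n)$. For $\mu=n^{o(1)}$ and $c=n^{-\gamma}$ with fixed $0<\gamma<1$, we show that the expected runtime is $n^2/2^{\mu}+n/c+cn^2$ up to a factor $n^{o(1)}$, and that no other fixed recombination probability gains more than such a factor. The exponent $3/2$ is therefore optimal in this range. The key is a *Lineage Theorem*, which bounds from both sides the probability that a needed bit is missing from the population.

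## 1 Introduction

Evolutionary algorithms (EAs) create new solutions by *mutation*, which perturbs one solution, and by *recombination*, which mixes two. A basic task of their theory is to determine how much time recombination saves and how it should be configured. The LeadingOnes problem is a demanding test. It requires a long sequence of improvements, so recombination must stay useful throughout the run.

Yu, Qian and Zhou [15] studied this question for the (2:2)-EA, in which two parents produce two offspring and each offspring competes only with its own parent. They proved that some strategies for switching to recombination cannot increase the expected runtime on LeadingOnes, and that another cannot decrease it. Their comparisons give the sign of the effect and not its size. They set population size aside, and named uniform mutation and uniform recombination as future work. The longer version [16] treats further operators, still with two solutions.

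Later studies found the quadratic runtime on LeadingOnes hard to beat. On the negative side, Lehre and Witt [9] proved that every unbiased mutation-only algorithm needs $\Omega(n^2)$ evaluations. Cerf and Lengler [1] proved that uniform crossover does not even change the leading constant of the $(\mu+1)$ GA for $\mu=O(\sqrt n/\log^2 n)$. On the positive side, $O(n\log n)$ evaluations suffice for algorithms of other kinds: a binary search tailored to the problem [4], convex search, which recombines a whole population at once [13], and the significance-based estimation-of-distribution algorithm [5]. Binary differential evolution has such a bound under an unproved assumption on neutral bits [6]. The work closest to ours is by Lengler and Offermann [10], who designed a genetic algorithm, the DEGA, with runtime $O(n^{5/3}\log^{2/3}n)$. It starts from two complementary solutions, breaks ties by Hamming distance, and enters a special exploitation phase when the fitness values differ. The insight that transferring few bits at a time protects diversity on LeadingOnes is theirs. They left larger populations open.

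The difficulty is that recombination consumes the diversity on which it depends. When a useful bit spreads, the bits that travel with it overwrite others that will be needed later. Mutation repairs this loss only slowly.

In this paper, we show that the scheme of [15,16] overcomes this difficulty once it has a logarithmic population, accepts offspring of equal fitness, and exchanges about $\sqrt n$ bits at a time. The algorithm mates at random, has no phases and never measures diversity. Its expected runtime is $O(n^{3/2}\log n\log\log n)$. For population sizes $\mu=n^{o(1)}$ and exchange rates $c=n^{-\gamma}$ with fixed $0<\gamma<1$, we determine the expected runtime up to a factor $n^{o(1)}$. It is

$$\frac{n^2}{2^{\mu}}+\frac nc+cn^2 .$$

The three terms are the cost of bits that are absent by chance, the cost of spreading useful bits, and the cost of replacing overwritten bits. We obtain the first and third by tracing one bit position backwards in time. This idea comes from the coalescent [8] and the duality of the voter model [11]. Here it has to be applied to an ancestry that selection itself generates.

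Section 2 gives preliminaries, and Section 3 proves the Lineage Theorem. Section 4 derives the runtime bounds, and Section 5 discusses what remains open.

## 2 Preliminaries

We view an EA as a Markov chain $\{\xi_t\}_{t\ge0}$ on populations, where step $t$ turns $\xi_{t-1}$ into $\xi_t$. Let $\tau$ be the first time at which the population contains an optimal solution. The runtime is measured by the *expected first hitting time* $\mathbb E[\tau]$.

Asymptotic statements refer to $n\to\infty$, and their hidden constants are absolute. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We use the Chernoff bounds in the following form [3].

**Lemma 1.** *Let $X$ count the successes in $s$ trials. If each trial succeeds with probability at least $q$ given the past, then $P(X\le sq/2)\le e^{-sq/8}$. If each succeeds with probability at most $q$ given the past, then $P(X\ge2sq)\le e^{-sq/3}$.*

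A population is stored in $\mu\ge2$ *slots*, each holding a string of $n\ge2$ bits. The bits of all slots at position $j$ form *column* $j$. A column is *zero* if all its bits are 0. As long as selection ignores a column, the rest of the run acts on it through a list of instructions.

**Definition 1 (Schedule).** *Let $0<c\le1/2$. A schedule $S$ is a finite sequence of steps of the following kinds, which act on a column with independent randomness.*

- *$\mathrm{mut}(A)$, for a set $A$ of at most two slots, flips the bit of each slot in $A$ independently with probability $1/n$.*
- *$\mathrm{swap}(a,b)$ exchanges the bits of slots $a$ and $b$ with probability $c$.*
- *$\mathrm{copy}(a,b)$ overwrites the bit of slot $b$ by that of slot $a$ with probability $c$.*

*We write $z(S)$ for the probability that $S$ turns a uniformly random column into the zero column.*

A swap or copy *fires* when it takes effect. A stretch of consecutive steps is a *mixing block* if it contains at most $4/c$ swaps and copies in total, and at least $1/(2c\mu^2)$ swaps of every pair of slots. The "last $W$ steps" of a schedule with fewer than $W$ steps are all of its steps.

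## 3 Lineage Theorem

Recombination can supply a one at a position only if the column there is not zero. The following theorem bounds the probability of a zero column.

**Theorem 1 (Lineage Theorem).** *Let $S$ be a schedule.*

*(a) We have $z(S)\ge2^{-\mu}$. This holds even if each swap and copy has its own firing probability in $[0,1]$.*

*(b) Let $\ell,g,h$ be positive integers with $c\ell\le1/2$ and $gh\le n/2$, and let $W=\ell\lceil16\mu n/(gh)\rceil$. Suppose that in any $\ell$ consecutive steps every slot belongs to at least $g$ mutation steps, and that the last $W$ steps contain at most $h/c$ copies. Then $z(S)\le7^h2^{-\mu}$.*

*(c) Suppose that the last $\lfloor n/100\rfloor$ steps contain $Q$ disjoint segments, each consisting of a copy followed by two mixing blocks. Then*

$$z(S)\ge\tfrac12\left(0.96-\mu^2\exp\left(-2^{-18}Qc/\mu^4\right)\right).$$

Part (b) places no limit on the number of swaps. A swap preserves the number of ones in a column, as in Culberson's gene invariance [2], so only copies cost diversity. Part (c) shows that this cost is real. Both parts hold whichever slots take part in the copies. This matters because selection will choose those slots.

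*Proof.* A flip with probability $1/n$ can be realized as a *refresh*, which with probability $2/n$ replaces the bit by a new fair bit. First decide which refreshes occur and which swaps and copies fire, leaving all initial and new bits unrevealed.

Put one *lineage* on each slot and read $S$ backwards.

- A firing $\mathrm{swap}(a,b)$ moves a lineage on $a$ to $b$, and a lineage on $b$ to $a$.
- A firing $\mathrm{copy}(a,b)$ moves a lineage on $b$ to $a$. If $a$ already carries a lineage, the two *merge*.
- A refresh terminates the lineage on its slot.

The remaining lineages terminate at the beginning of $S$. Each final bit equals the fair bit at which its lineage terminates, and different termination points carry independent bits. If $K$ is the number of merges, there are $\mu-K$ termination points. Hence

$$z(S)=\mathbb E\left[2^{K-\mu}\right].\tag{1}$$

**(a)** This follows from Eq. 1 and $K\ge0$.

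**(b)** Let $X$ be the number of copies that fire in the last $W$ steps. Then $\mathbb E[2^X]\le(1+c)^{h/c}\le e^h$. If $S$ has at most $W$ steps, then $K\le X$ and we are done.

Otherwise, cut the last $W$ steps into stretches of length $\ell$ and read them backwards. Call a stretch successful if fewer than $h$ lineages enter it, or if a lineage terminates in it. Suppose that at least $h$ lineages enter. With probability at least $1-c\ell\ge1/2$, no swap or copy fires in the stretch. The occupied slots then have at least $gh$ chances to be refreshed. Thus every stretch succeeds with conditional probability at least

$$\tfrac12\left(1-(1-2/n)^{gh}\right)\ge\frac{gh}{2n}.$$

If at least $h$ lineages survive all the stretches, then fewer than $\mu$ stretches were successful. By Lemma 1 with $sq\ge8\mu$, this has probability at most $e^{-\mu}$. In every other case $K\le X+h$. Eq. 1 gives

$$z(S)\le e^{-\mu}+(2e)^h2^{-\mu}\le7^h2^{-\mu}.$$

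**(c)** Ignore refreshes for now. Consider two distinct lineages that enter, backwards, a segment beginning with $\mathrm{copy}(a,b)$. Their two slots can be mapped onto $\{a,b\}$ by at most two transpositions.

In a mixing block, nothing fires with probability at least $(1-c)^{4/c}\ge2^{-8}$. For any prescribed pair of slots, the probability that one swap of that pair fires and nothing else fires is at least

$$\frac1{2c\mu^2}\cdot c\,(1-c)^{4/c}\ge2^{-9}\mu^{-2}.$$

So the two lineages reach $\{a,b\}$ and merge at the copy with probability at least $2^{-18}c/\mu^4$, wherever they entered. By a union bound over pairs, all $\mu$ lineages merge into one within the $Q$ segments, except with probability at most $\mu^2\exp(-2^{-18}Qc/\mu^4)$.

The probability of any refresh in the last $\lfloor n/100\rfloor$ steps is at most $0.04$. If there is none and all lineages merge, then $K=\mu-1$. Eq. 1 gives the claim. □

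## 4 Analysis of LeadingOnes Problem

### 4.1 The Evolutionary Algorithm

**Definition 2 ($(\mu{:}\mu)$-EA).** *The parameters are the population size $\mu\ge2$, the recombination probability $p\in[0,1)$ and the exchange rate $c\in(0,1/2]$.*

1. *(Initialization) Draw $x_1,\dots,x_\mu\in\{0,1\}^n$ independently and uniformly.*
2. *(Mating) Choose a pair $\{a,b\}$ of distinct slots uniformly.*
3. *(Reproduction) With probability $p$, create $y_a,y_b$ from $x_a,x_b$ by recombination. Otherwise create them by mutation.*
4. *(Selection) For $i\in\{a,b\}$, replace $x_i$ by $y_i$ if $y_i$ is at least as fit as $x_i$.*
5. *(Loop) Go to step 2.*

The operators are the standard ones.

- **Bitwise mutation.** Each offspring is obtained from its parent by flipping every bit independently with probability $1/n$.
- **Parameterized uniform recombination** [14]. A mask $M$ contains every position independently with probability $c$. The offspring $y_a$ takes the bits of $x_b$ on $M$ and those of $x_a$ elsewhere. The offspring $y_b$ does the opposite.

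The optimum is found within $\mu+2\tau$ evaluations, and for the analysis we let the chain continue afterwards. The selection is a form of deterministic crowding [12]. For $\mu=2$, this is the (2:2)-EA of [16] with ties resolved for the offspring. In [15], ties go to the parent. The difference matters here, since our upper bound relies on the acceptance of neutral offspring.

### 4.2 Analysis

**Definition 3 (LeadingOnes Problem).** *Maximize $LO(x)=\sum_{i=1}^n\prod_{j=1}^ix(j)$ over $x\in\{0,1\}^n$.*

The algorithm treats all positions and both bit values alike. Our bounds therefore also hold for any other target string and any other order of the positions. Throughout, let

$$\lambda=\mu\ln n,\qquad r=pc,\qquad u=(1-p)/n .$$

**Theorem 2.** *Let $p=1/2$ and $2\lambda^6/n\le c\le\lambda^{-5}$. For every integer $h$ with $1\le h\le\mu$,*

$$\mathbb E[\tau]=O\left(\frac{7^hn^2}{2^\mu}+\frac{n\mu\ln\mu}{c}+\frac{\mu^3cn^2}{h^2}\right).$$

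**Theorem 3.** *(a) For all parameters, $\mathbb E[\tau]\ge n^2/2^{\mu+1}$. This remains true if the pair, the operator and the mask of each step are chosen by any randomized strategy that observes only fitness values.*

*(b) If $1/n\le c\le\lambda^{-5}$, then $\mathbb E[\tau]=\Omega(n/c+cn^2/\lambda^8)$ for every $p$.*

**Corollary 1.** *Let $p=1/2$.*

*(a) If $c=n^{-1/2}$ and $\mu=\lceil\log_2n\rceil$, then $\mathbb E[\tau]$ is $O(n^{3/2}\log n\log\log n)$ and $\Omega(n^{3/2})$.*

*(b) If $c=n^{-1/2}$ and $2\le\mu\le(1/2-\varepsilon)\log_2n$ for a fixed $\varepsilon>0$, then $\mathbb E[\tau]=\Theta(n^2/2^\mu)$.*

*(c) If $c=n^{-\gamma}$ for a fixed $0<\gamma<1$ and $\mu=n^{o(1)}$, then*

$$\mathbb E[\tau]=\left(n^22^{-\mu}+n^{1+\gamma}+n^{2-\gamma}\right)n^{\pm o(1)}.$$

*The lower bounds in all three parts hold for every $p$.*

*Proof.* In all three cases $\lambda=n^{o(1)}$, so both theorems apply for large $n$. For (a), take $h=\lceil\mu/8\rceil$, which gives $7^h2^{-\mu}\le7\cdot2^{-\mu/2}\le7n^{-1/2}$. For (b) and (c), take $h=1$. □

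We prove the theorems through five propositions. Propositions 1 and 2 turn a run into a schedule. Propositions 3 and 4 show that the solutions advance together, and Proposition 5 shows that they need few copies to do so.

Let $F_t$ and $m_t$ be the largest and the smallest fitness in $\xi_t$, and call $F_t-m_t$ the *lag*. Let $\sigma_j$ be the first time with $F_t\ge j$, so that $\sigma_0=0$ and $\sigma_n=\tau$. A population with $F_t<n$ is *blocked* if column $F_t+1$ is zero. It is *stalled* if its lag is 0, in which case it is also blocked. A *stall* is a maximal period during which the population is stalled at one fitness value. There are at most $n$ stalls.

Only mutation can put a one into a zero column, and it does so with probability at most $2/n$ per step. Therefore

$$\text{from a blocked population, the expected time until }F_t\text{ increases is at least }n/2.\tag{2}$$

**Proposition 1.** *Consider a recombination with $LO(x_a)\ge LO(x_b)$. Then $y_b$ is accepted, and $y_a$ is rejected if and only if $M$ contains a position $i\le LO(x_a)$ with $x_b(i)=0$. The probability of rejection is at most $c$ times the lag. It is at least $c$ if $LO(x_a)>LO(x_b)$.*

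*Proof.* Both offspring inherit the first $LO(x_b)$ ones. The offspring $y_a$ is worse than $x_a$ exactly when it receives a zero among its first $LO(x_a)$ bits. The positions at which this can happen lie in $(LO(x_b),LO(x_a)]$. They include $LO(x_b)+1$ if this interval is not empty. □

We record a recombination as $\mathrm{swap}(a,b)$ if both offspring are accepted, and as $\mathrm{copy}(a,b)$ if only $y_b$ is accepted. We record a mutation step as $\mathrm{mut}(A)$, where $A$ is the set of slots whose offspring is accepted.

For a position $j$, let $\xi^j$ be the run that uses the same random choices as $\xi$ but the capped fitness $\min\{LO,j-1\}$. Its steps are recorded in the same way. Let $\mathcal G_j$ be generated by all choices of pairs and operators, together with all initial bits, flips and mask bits at positions below $j$.

**Proposition 2.** *The runs $\xi$ and $\xi^j$ have the same populations and records up to and including time $\sigma_j$. If $\theta$ is a finite $\mathcal G_j$-measurable time, then the record $S$ of the first $\theta$ steps of $\xi^j$ is $\mathcal G_j$-measurable, and*

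$$P\left(\text{column }j\text{ of }\xi^j_\theta\text{ is zero}\mid\mathcal G_j\right)=z(S).$$

*This applies in particular to $\theta=\sigma_{j-1}$.*

*Proof.* In steps $1,\dots,\sigma_j$, all parents have $LO\le j-1$. An offspring with $LO\ge j$ is then accepted in both runs, and any other offspring has the same fitness in both. This proves the first claim.

The decisions of $\xi^j$ depend only on positions below $j$. The initial bits, flips and mask bits at position $j$ are independent of $\mathcal G_j$. Given $\mathcal G_j$, column $j$ therefore evolves as in Definition 1.

Finally, $\sigma_{j-1}$ is almost surely finite because $p<1$. It can be read from $\xi^j$ because $\sigma_{j-1}\le\sigma_j$. □

The next proposition uses the familiar fact that the bits beyond the best solution's first zero are uniform [7,1].

**Proposition 3.** *We have $\mathbb E[\tau]\ge(n-\log_2\mu-2)/(4(r+u))$. For all $t,s,y\ge0$,*

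$$P(F_{t+s}-F_t\ge y)\le e^{2(r+u)s}(3/4)^y .$$

*Proof.* Let the history $\mathcal H_t$ consist of the random choices of steps $1,\dots,t$ and the initial columns up to $F_t+1$. It determines all fitness values seen so far. Complementing an initial column $i>F_t+1$ leaves this history unchanged, and complements bit $i$ of both offspring of step $t+1$. So, given $\mathcal H_t$ and the choices of step $t+1$, the bits of each offspring beyond $F_t+1$ are independent and uniform.

An offspring can exceed $F_t$ only if the first zero of its parent is changed, which has probability at most $r+u$. A union bound over the two offspring gives

$$P(F_{t+1}-F_t\ge k\mid\mathcal H_t)\le2(r+u)2^{1-k}\qquad(k\ge1).$$

The expected gain per step is thus at most $4(r+u)$. Moreover, $P(F_0\ge k)\le\mu2^{-k}$ gives $\mathbb E[F_0]\le\log_2\mu+2$. Summing the gains up to $\tau$ proves the first claim.

The same tail bound gives $\mathbb E[(4/3)^{F_{t+1}-F_t}\mid\mathcal H_t]\le1+2(r+u)$. Iterating this and applying Markov's inequality proves the second claim. □

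In particular, for polynomial $\mu$ the runtime is $\Omega(n^2)$ if recombination is turned off, or if the exchange rate $1/n$ of [16] is used. We now consider the range

$$c\le\lambda^{-5},\qquad r\ge\lambda^6/n,\tag{3}$$

and put $\Delta=\lceil\lambda^3/r\rceil$ and $L=\lceil40\lambda^3\rceil$. For large $n$, Eq. 3 implies $\lambda\le n$, $u\le r$ and $cL\le1/(2\mu)$.

**Proposition 4.** *Under Eq. 3, the following holds w.o.p.: $F_0\le L/2$, and for all $t\le n^3$,*

$$F_{t+\Delta}-F_t\le L/2\quad\text{and}\quad F_t-m_t\le L .$$

*Proof.* The bound on $F_0$ fails with probability at most $\mu2^{-L/2}$. By Proposition 3, the bound on $F_{t+\Delta}-F_t$ fails for a given $t$ with probability at most $e^{4\lambda^3+4}(3/4)^{20\lambda^3}=e^{-\Omega(\lambda^3)}$.

To bound the lag, fix $t$ and condition on $\xi_t$. Put $f=F_t$, and let $a^*$ be a slot of fitness $f$. For $s\ge t$, let $Z_s$ count the zeros of $\xi_s$ in columns $1,\dots,f$. Suppose that the lag at time $s$ is at most $L$. These zeros then lie in at most $L$ columns, so $Z_s\le\mu L$. Swaps preserve their number, and the other steps act as follows.

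a) A zero at position $i$ of slot $b$ is removed if $b$ recombines with $a^*$ and $i\in M$. This has probability at least $2r/\mu^2$.

b) A zero at position $i$ of slot $a$ is duplicated only by a copy from $a$ with $i\in M$. Since $i>LO(x_a)$, Proposition 1 shows that the event $i\in M$ is independent of the rejection of $y_a$. So duplication has probability at most $(2/\mu)\cdot p\cdot cL\cdot c\le r/\mu^2$.

c) An accepted mutation can add to $Z_s$ only in columns $m_s+1,\dots,f$. The expected contribution is at most $2L/n$.

Together,

$$\mathbb E[Z_{s+1}\mid\xi_s]\le(1-r/\mu^2)Z_s+2L/n .$$

Let $\Delta_0=\lceil(\mu^2/r)\ln(4\mu L)\rceil$. Iterate this inequality for $\Delta_0$ steps, replacing $Z$ by 0 after any step that starts with lag above $L$. The resulting expectation is at most $1/4+2L\mu^2/(nr)\le1/2$. Hence, with probability at least $1/2$, within these steps either $Z$ reaches 0 or a step starts with lag above $L$.

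Once $Z$ is 0, it stays 0. Since $\Delta/\Delta_0=\Omega(\ln^2n)$, repeating the argument shows that w.o.p. the following holds for all $t\le n^3$: if the lag is at most $L$ throughout $[t,t+\Delta)$, then $m_{t+\Delta}\ge F_t$.

Suppose that all these events hold and that the lag first exceeds $L$ at a time $s\le n^3$. If $s<\Delta$, the lag is at most $F_\Delta\le L$. Otherwise it is at most $F_s-F_{s-\Delta}\le L/2$. Both cases are contradictions. □

**Proposition 5.** *Assume Eq. 3. Let $U$ count the steps up to $\tau$ that start from a population that is not stalled. Let $N$ count the copies up to $\tau$, or up to the first time the lag exceeds $L$ if that is earlier. Then $\mathbb E[U]=O(n\mu\ln\mu/r)$ and $\mathbb E[N]=O(\mu n)$.*

*Proof.* Suppose that exactly $k<\mu$ slots have the smallest fitness $m$. One of them improves if it recombines with one of the other $\mu-k$ slots and $m+1\in M$. The pair $(m,k)$ then changes and never recurs. Therefore

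$$\mathbb E[U]\le n\sum_{k=1}^{\mu-1}\frac{\mu(\mu-1)}{2rk(\mu-k)}=O\left(\frac{n\mu\ln\mu}{r}\right).$$

No copy starts from a stalled population, so $\mathbb E[N]\le\mathbb E[U]<\infty$. To improve this, we keep account of the zeros in columns $1,\dots,F_t$ during the period that defines $N$.

Each column brings at most $\mu$ zeros when it enters this range, which makes at most $\mu n$ in total. Swaps preserve the number of zeros in each column. By Proposition 1, every copy removes at least one zero from the range. Given that a step is $\mathrm{copy}(a,b)$, the mask bits beyond $LO(x_a)$ keep their distribution, so the step creates at most $cL\le1/2$ zeros in the range in expectation. A mutation step creates none if the population is stalled, and at most $2L/n$ in expectation otherwise.

No more zeros can be removed than have entered or been created. Hence

$$\mathbb E[N]\le\mu n+\tfrac12\mathbb E[N]+\frac{2L}{n}\mathbb E[U].$$

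The last term is $O(n)$ by Eq. 3, which proves the claim. □

*Proof of Theorem 2.* The assumptions imply Eq. 3. By Proposition 5, the expected time outside stalls is $O(n\mu\ln\mu/c)$. A stall ends in each step with probability at least $1/(2en)$. It therefore suffices to show that

$$\mathbb E[\text{number of stalls}]=O\left(7^h2^{-\mu}n+\mu^3cn/h^2+1\right).\tag{4}$$

As there are at most $n$ stalls, we already know that $\mathbb E[\tau]=O(n^2)$.

Put $\ell=\lceil\mu\ln^2n\rceil$ and $g=\lceil(\ln^2n)/8\rceil$. For large $n$ we have $c\ell\le1/2$ and $gh\le n/2$. The number $W$ of Theorem 1(b) satisfies $n\le W=O(\mu^2n/h)$.

In each step, a given slot has an accepted mutation with probability at least $(1/\mu)(1-1/n)^n\ge1/(4\mu)$. By Lemma 1, w.o.p. every slot has at least $g$ accepted mutations in any $\ell$ consecutive steps up to time $n^3$. Let $\mathcal E$ be the event that this holds, that the conclusions of Proposition 4 hold, and that $\tau\le n^3$. Markov's inequality gives $P(\mathcal E)=1-O(1/n)$. Runs outside $\mathcal E$ thus contribute $O(1)$ to Eq. 4.

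Call a stall *quiet* if the last $W$ steps up to its beginning contain at most $h/c$ copies, and *busy* otherwise.

a) *Quiet stalls.* A stall at fitness $j-1$ begins at the first time at which all slots have $LO\ge j-1$. Let $\theta_j$ be that time in the run $\xi^j$. It is almost surely finite and $\mathcal G_j$-measurable.

Suppose that $\mathcal E$ holds and that there is a quiet stall at fitness $j-1$. This stall begins before $\sigma_j$, so it begins at $\theta_j$, and the two runs agree until then. The record of $\xi^j$ up to $\theta_j$ thus satisfies the assumptions of Theorem 1(b), and column $j$ of $\xi^j_{\theta_j}$ is zero. Whether the record satisfies those assumptions is determined by $\mathcal G_j$. By Proposition 2 and Theorem 1(b), the event has probability at most $7^h2^{-\mu}$. Summing over $j$ gives the first term of Eq. 4.

b) *Busy stalls.* Among the $N$ copies of Proposition 5, mark every $\lceil h/c\rceil$-th. The expected number of marks is $O(\mu nc/h)$. On $\mathcal E$, every busy stall begins in $[t,t+W)$ for some marked step $t$.

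The marked steps are stopping times, and a stall ends in any step with probability at most $2/n$. So, given the run up to a marked step $t$, the expected number of stalls that begin in $[t,t+W)$ is at most $1+2W/n=O(\mu^2/h)$. Multiplying by the expected number of marks gives the second term of Eq. 4. □

**Remarks.** With the parameters of Corollary 1(a), a run contains about $n^{3/2}$ recombinations but only about $n$ copies, up to logarithmic factors. Each copy overwrites about $\sqrt n$ bits, and mutation restores about one bit per step. Loss and supply of diversity therefore balance at a runtime of about $n^{3/2}$. Keeping both offspring is what makes the other recombinations harmless.

*Proof of Theorem 3.* **(a)** By Proposition 2 and Theorem 1(a), column $j$ is zero at time $\sigma_{j-1}$ with probability at least $2^{-\mu}$. The population is then blocked at fitness $j-1$. Eq. 2 gives $\mathbb E[\sigma_j-\sigma_{j-1}]\ge2^{-\mu}n/2$, and we sum over $j$.

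For a general strategy, we may assume that $\tau$ is almost surely finite. Let $\xi^j$ report the capped fitness values to the strategy, and add the strategy's random bits to $\mathcal G_j$. Proposition 2 then holds with the same proof, except that each swap and copy fires with probability 0 or 1. Theorem 1(a) allows this, and Eq. 2 is unaffected.

**(b)** The assumptions give $r+u\le c$ and $\mu\le n$, so Proposition 3 yields $\mathbb E[\tau]=\Omega(n/c)$. If $r<\lambda^6/n$, it also yields $\mathbb E[\tau]=\Omega(n^2/\lambda^6)$, and we are done. So assume Eq. 3, and put

$$B=\lceil1/r\rceil,\qquad Q=\lceil\lambda^5/c\rceil,\qquad R=(Q+1)L=O(\lambda^8/c).$$

We may assume $R\le n$, since otherwise $cn^2/\lambda^8=O(n)$. We may also assume $\mathbb E[\tau]\le n^2$.

The first $n^3$ steps have the following two properties w.o.p.

- *Any $B$ consecutive steps form a mixing block.* The expected number of recombinations in them lies between $1/c$ and $2/c$. While the lag is at most $L$, a step is a swap of a given pair with probability at least $(2p/\mu^2)(1-cL)\ge p/\mu^2$. Since $Bp/\mu^2\ge1/(c\mu^2)\ge\ln^5n$, the claim follows from Lemma 1 and Proposition 4.
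- *Any $\Delta$ consecutive steps that all start with positive lag contain a copy.* With positive lag, at least $\mu-1$ pairs have unequal fitness. A copy then has probability at least $2r/\mu$ per step, and $(1-2r/\mu)^\Delta\le e^{-2\lambda^3/\mu}$.

Let $\mathcal E'$ be the event that both properties hold, that the conclusions of Proposition 4 hold, and that $\tau\le n^3$. Then $P(\mathcal E')=1-o(1)$.

Fix $j$ with $R\le j\le n$, and let $t_0=\sigma_{j-R}$ and $t_1=\sigma_{j-1}$. Consider three events:

- $E_1$: $t_1-t_0>n/100$;
- $E_2$: the population is blocked at some time in $[t_0,\sigma_j)$;
- $\Gamma$: the record up to $t_1$ satisfies the assumption of Theorem 1(c).

Suppose that $\mathcal E'$ holds and that $E_1$ and $E_2$ both fail. Then the lag is positive throughout $[t_0,t_1)$. Proposition 4 gives $F_{t_0}\le j-R+L/2$, and hence

$$F_{t_1}-F_{t_0}\ge R-1-L/2>QL .$$

Since $F_t$ grows by at most $L$ in $2\Delta$ steps, the steps between $t_0$ and $t_1$ contain $Q$ disjoint pieces of length $2\Delta$. Each piece has a copy in its first half. As $2B\le\Delta$, two mixing blocks follow that copy within the piece. Because $E_1$ fails, all the pieces lie in the last $\lfloor n/100\rfloor$ steps up to $t_1$. So $\Gamma$ holds, and we have shown that

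$$P(\Gamma)\ge1-o(1)-P(E_1)-P(E_2).$$

The event $\Gamma$ is $\mathcal G_j$-measurable, and $Qc/\mu^4\ge\mu\ln^5n$. By Proposition 2 and Theorem 1(c), for large $n$ and given $\Gamma$, column $j$ is zero at time $t_1$ with probability at least $0.4$. In that case $E_2$ holds. Hence $P(E_2)\ge0.4\,P(\Gamma)$, and so

$$P(E_1)+3.5\,P(E_2)\ge1-o(1).$$

Applying Eq. 2 at the first blocked time in $[t_0,\sigma_j)$, we obtain

$$\mathbb E[\sigma_j-\sigma_{j-R}]\ge\max\left\{\frac n{100}P(E_1),\ \frac n2P(E_2)\right\}=\Omega(n).$$

Summing over $j=R,2R,\dots,\lfloor n/R\rfloor R$ gives $\mathbb E[\tau]=\Omega(n^2/R)=\Omega(cn^2/\lambda^8)$. □

## 5 Conclusion

We have measured how much recombination saves on LeadingOnes under direct offspring selection with ties resolved for the offspring. With $\lceil\log_2 n\rceil$ solutions and exchange rate $n^{-1/2}$, recombining in half of the steps reduces the expected runtime from $\Omega(n^2)$ to $O(n^{3/2}\log n\log\log n)$. A growing population is necessary, since with constantly many solutions no strategy based on fitness values is subquadratic. For $\mu=n^{o(1)}$, exchange rates $n^{-\gamma}$ with $0<\gamma<1$, and a recombination probability that is fixed during the run, the exponent $3/2$ is the best possible. It is attained only at $\gamma=1/2$.

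Our lower bound of order $cn^2$ loses a power of $\mu$. It also does not cover exchange rates above $(\mu\ln n)^{-5}$, such as $c=1/2$. Whether these rates or polynomially large populations can lower the exponent remains open. Theorem 1 does not refer to LeadingOnes, so it may also be useful for other problems in which bits stay neutral for a long time before they are needed.
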